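# LEARNING TIMES FOR RISK SENSITIVE ADAPTIVE CONTROL OF DISCRETE TIME MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov process with an unknown parameter, a bounded continuous cost and compact control and parameter sets is considered. Its long run risk sensitive cost is evaluated conditionally on the first $T$ observations, and $R_T$ denotes the minimax excess over the optimal cost. If the transition densities with respect to a probability measure are continuous, bounded and positive, then $R_T\to0$ for every risk factor. For smooth, identifiable, finite dimensional families, $R_T$ is determined by the second differences of the optimal cost, up to constant factors and terms of order $1/T$. If in addition the optimal cost is twice continuously differentiable and the optimal control is unique, then $TR_T$ converges to an explicit constant, and $R_T$ is zero or exponentially small when a curvature matrix is everywhere negative definite. In an example, accuracy $\varepsilon$ is reached in time of order $\log(1/\varepsilon)$, whereas every procedure that fixes a control function needs time of order at least $1/\varepsilon$.

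**AMS Subject Classification:** 93C40, 93E20, 93E35, 62C20, 60J05.

**Key words and phrases:** Adaptive control, risk sensitive control, controlled Markov processes, minimax excess cost, Fisher information.

## 1. INTRODUCTION

Consider a controlled Markov process $(X_n)$ with a locally compact, separable metric state space $E$, a fixed initial state $x_0$ and transition probabilities
$$P^{\alpha v}(x,dy)=p_\alpha(x,v,y)\,\eta(dy).$$
Here $\eta$ is a probability measure, $v$ belongs to a compact metric space $U$, and the unknown parameter $\alpha$ belongs to a compact metric space $A$. A *control* $V=(v_n)$ is a sequence of $U$-valued Borel functions $v_n$ of $(X_0,\dots,X_n)$. A *control function* is a Borel map $u:E\to U$, applied as $v_n=u(X_n)$. For a bounded continuous cost $c\ge0$ and a risk factor $\gamma>0$ put
$$S_n=\gamma\sum_{i<n}c(X_i,v_i),\qquad \lambda_\alpha=\inf_V\limsup_{n\to\infty}\frac1n\log\mathbb E^\alpha e^{S_n}.\tag{1}$$

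Duncan, Pasik-Duncan and Stettner [8] evaluate an adaptive control conditionally on a learning period of nonrandom length $T$. With $\mathcal F_T=\sigma(X_0,\dots,X_T)$, let
$$e_n(\alpha)=\frac1n\log\mathbb E^\alpha[e^{S_n}\mid\mathcal F_T]-\lambda_\alpha,\qquad R_T=\inf_V\sup_{\alpha\in A}\limsup_{n\to\infty}\mathbb E^\alpha e_n(\alpha).\tag{2}$$
By Jensen's inequality $R_T$ is nonincreasing. The *learning time* $T(\varepsilon)$ is the least $T$ with $R_T\le\varepsilon$.

The main results of [8], Theorems 5 and 6, say that $T(\varepsilon)$ is finite. The densities there are continuous, bounded and positive. They must also satisfy either a uniform bound on the ratios $p_\alpha(x,v,y)/p_\alpha(x',v',y)$, or mixing and tightness conditions with a small risk factor. The procedures of [8] fix one control function at time $T$, and no estimate of $T$ is given.

The problem treated here is to remove these additional conditions and to find how large $T(\varepsilon)$ must be when all controls are allowed. Three results are obtained.

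1. Continuity, boundedness and positivity of the densities suffice for $T(\varepsilon)<\infty$, for every $\gamma>0$ (Theorem 1).
2. For a smooth and identifiable family with a convex parameter set in $\mathbb R^d$, the quantity $R_T+1/T$ has the same order as $\omega(T^{-1/2})+1/T$, where $\omega$ is a modulus of concavity of $\alpha\mapsto\lambda_\alpha$. In particular $T(\varepsilon)=O(\varepsilon^{-2})$, and this order is attained in an example (Theorem 2).
3. If moreover $\lambda$ is $C^2$ and the optimal control is unique, then $TR_T\to\Gamma$. The constant $\Gamma$ is given by the positive eigenvalues of a matrix $M_\alpha$ relative to the best attainable Fisher information. If every $M_\alpha$ is negative definite, then $T(\varepsilon)$ is either zero or of order $\log(1/\varepsilon)$ (Theorem 3).

The lower bounds in the last two results hold for all controls. The upper bounds are attained by controls that continue to adapt after time $T$, and Section 7 shows that this cannot be avoided in general.

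No later result on the criterion (2) is known to the author. The risk sensitive Bellman equation has been solved under various conditions; see [1], [6], [7], [16] and the survey [2]. The span contraction method used below comes from [6] and [7]. Learning with an exponential criterion has been studied for finite episodic or discounted models in [9], [10] and [15]. For risk neutral costs, bounds in terms of the trace of a Hessian times an inverse information matrix are given in [19] and [18]. The loss caused by committing to one action is studied for bandits in [11].

Several tools are classical. The control used after time $T$ combines exponential weights [4], the idea of approachability [3] and a likelihood biased by the optimal cost, as in [14]. The learning period uses a locally optimal design [5] and Le Cam's one-step estimator (see [17]). The sharp lower bound is a conditional version of the van Trees argument [12].

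In Section 2 the Bellman equation is solved uniformly over a family of kernels, and in Section 3 Theorem 1 is proved. Section 4 concerns the control after the learning period. Theorems 2 and 3 are proved in Sections 5 and 6, and an example is computed in Section 7. The letter $C$ denotes a positive constant that depends only on the model and may change from line to line.

## 2. THE BELLMAN EQUATION FOR A FAMILY OF KERNELS

The following condition, which is (A1) of [8], is assumed throughout.

**(A1)** The function $p_\alpha(x,v,y)$ is jointly continuous, bounded and strictly positive.

Call a family $\mathcal K$ of continuous functions $k:E\times U\times E\to(0,\infty)$ *regular* if its members have a common positive lower bound on each compact set and, for some $b\ge1$,
$$k\le b,\qquad \int k(x,v,y)\,\eta(dy)\ge1/b\qquad(k\in\mathcal K,\ x\in E,\ v\in U).$$
Fix a compact set $W$ with $\eta(E\setminus W)\le1/(2b^2)$, and a common lower bound $m>0$ on $W\times U\times W$. Then $\int_Wk(x,v,y)\eta(dy)\ge1/(2b)$. Write $k_j\to k$ if, for each $(x,y)$, the convergence is uniform in $v$.

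For a bounded Borel function $g$ let $\|g\|_{\rm sp}=\sup g-\inf g$ and
$$\Psi_kg(x)=\min_{v\in U}\log\int e^{g(y)}k(x,v,y)\,\eta(dy).$$
The expression being minimized is continuous in $(x,v)$. Hence $\Psi_kg$ is continuous and there is a Borel minimizer. Let $\Psi_k^u$ be the operator with $v=u(x)$ in place of the minimum, and define the transition density
$$q[g,k,u](x,y)=\exp\big(g(y)-\Psi^u_kg(x)\big)\,k(x,u(x),y).\tag{3}$$
Jensen's inequality gives, whenever the integral exists,
$$\Psi^u_{k'}g'(x)-\Psi^u_kg(x)\le\int\Big(g'(y)-g(y)+\log\frac{k'}{k}(x,u(x),y)\Big)\,q[g',k',u](x,y)\,\eta(dy).\tag{4}$$

**PROPOSITION 1.** *For a regular family $\mathcal K$ there are $L<\infty$ and $\vartheta>0$ with the following properties.*

(i) *If $k\in\mathcal K$ and $\|g\|_{\rm sp}\le L$, then $q[g,k,u]\le e^Lb^2$. The composition of any two such transition kernels dominates $\vartheta\,\eta(\cdot\mid W)$.*

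(ii) *For $k\in\mathcal K$ the functions $\Psi_k^n0-\Psi^n_k0(x_0)$ converge uniformly to a function $w_k$ with $\|w_k\|_{\rm sp}\le L$. It satisfies $\Psi_kw_k=w_k+\Lambda(k)$ for a constant $\Lambda(k)$. The same holds for $\Psi_k^u$, with a constant $\Lambda^u(k)$.*

(iii) *If $k_j\to k$ in $\mathcal K$, then $\Lambda(k_j)\to\Lambda(k)$, $\Lambda^u(k_j)\to\Lambda^u(k)$, and $w_{k_j}\to w_k$ pointwise.*

**Proof.** Put $L=\log(4b^5/m)$. The density in (i) lies between $e^{-L}k/b$ and $e^Lb^2$. It gives $W$ mass at least $e^{-L}/(2b^2)$, and it is at least $e^{-L}m/b$ on $W\times W$. Thus (i) holds with $\vartheta=e^{-2L}m\,\eta(W)/(2b^3)$.

Let $h_n=\exp(\Psi_k^n0)$ and $s_n=\sup h_n$. Since $1/b\le h_1\le b$, monotonicity gives $h_n/b\le h_{n+1}\le bh_n$. Therefore
$$\frac{s_n}b\le s_{n+1}\le b\int h_n\,d\eta\le b\int_Wh_n\,d\eta+\frac{s_n}{2b},$$
so $\int_Wh_n\,d\eta\ge s_n/(2b^2)$. It follows that $h_{n+1}\ge ms_n/(2b^2)$ on $W$, and then that $h_{n+2}\ge ms_n/(4b^3)$ on $E$. Also $h_{n+2}\le b^2s_n$. Hence $\|\Psi_k^n0\|_{\rm sp}\le L$ for $n\ge2$. For $n\le1$ this bound is immediate because $m\le b$.

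Put $D_n=\Psi_k^{n+1}0-\Psi_k^n0$. Applying (4) to the minimizers for the two iterates gives kernels $Q_n,Q'_n$ as in (i) with $Q_n'D_n\le D_{n+1}\le Q_nD_n$. By (i),
$$\|D_{n+2}\|_{\rm sp}\le(1-\vartheta)\|D_n\|_{\rm sp}.$$
This proves (ii), with a geometric rate that is uniform over $\mathcal K$. The same argument applies to $\Psi^u_k$. By dominated convergence each finite iterate is pointwise continuous in $k$, and (iii) follows from the uniform rate. ∎

Denote by $u_k$ a Borel minimizer in $\Psi_kw_k$. For a control $V$ and an arbitrary initial state $x_0$ let
$$Z_n^V(k)=\int\prod_{i<n}k(x_i,v_i,x_{i+1})\,\eta(dx_1)\cdots\eta(dx_n).$$
Iteration of the equations in (ii) gives
$$\log Z_n^V(k)\ge n\Lambda(k)-L,\qquad|\log Z^u_n(k)-n\Lambda^u(k)|\le L,\qquad\Lambda^{u_k}(k)=\Lambda(k).\tag{5}$$

The kernels $k_\alpha=e^{\gamma c}p_\alpha$ form a regular family, and $Z^V_n(k_\alpha)=\mathbb E^\alpha e^{S_n}$. Consequently $\lambda_\alpha=\Lambda(k_\alpha)$, and the long run cost of a control function $u$ is $\lambda^u_\alpha=\Lambda^u(k_\alpha)$. Both are continuous in $\alpha$. Write $w_\alpha$ and $u_\alpha$ for $w_{k_\alpha}$ and $u_{k_\alpha}$.

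## 3. ADAPTIVE CONTROL BASED ON THE OBSERVED COST

The next procedure is essentially the first one of [8]. In view of (5), it can be analyzed without large deviations estimates. Let $\varepsilon>0$.

1. Choose control functions $u_1,\dots,u_K$ with $\min_j\lambda^{u_j}_\alpha<\lambda_\alpha+\varepsilon/3$ for all $\alpha$.
2. Choose $N$ with $(L+\log2)/N\le\varepsilon/6$, and $n_0$ with $4K\gamma\|c\|e^{2\gamma N\|c\|}/n_0\le\varepsilon/3$.
3. Use each $u_j$ in $n_0$ consecutive blocks of length $N$. Let $\bar Z_j$ be the average over these blocks of $\exp(\gamma\cdot\text{total cost in the block})$.
4. From time $T=Kn_0N$ on, use a function $u_j$ for which $\bar Z_j$ is smallest.

**THEOREM 1.** *Under* (A1) *alone, and for every $\gamma>0$, steps 1–4 are feasible and give $\limsup_n\mathbb E^\alpha e_n(\alpha)\le\varepsilon$ for all $\alpha\in A$. Hence $R_T\to0$.*

**Proof.** The open sets $\{\alpha:\lambda^{u_\beta}_\alpha<\lambda_\alpha+\varepsilon/3\}$, $\beta\in A$, cover $A$. So step 1 is feasible.

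Each term of $\bar Z_j$ lies in $[1,e^{\gamma N\|c\|}]$. By (5), its conditional mean given the past is within a factor $e^L$ of $\exp(N\lambda_\alpha^{u_j})$. By Chebyshev's inequality for martingales, $\bar Z_j$ is within $1/2$ of the average of these conditional means, except with probability at most $4e^{2\gamma N\|c\|}/n_0$. Outside the $K$ exceptional events,
$$|N^{-1}\log\bar Z_j-\lambda_\alpha^{u_j}|\le\varepsilon/6\quad\text{for all }j,$$
so the selected function $u$ satisfies $\lambda^u_\alpha\le\lambda_\alpha+2\varepsilon/3$. In all cases $e_n(\alpha)$ converges boundedly to $\lambda^u_\alpha-\lambda_\alpha\le\gamma\|c\|$. The choice of $n_0$ completes the proof. ∎

**Remark.** The control functions in [8] are continuous. By (5), integrated over the initial state with respect to $\eta$, the cost $\lambda^u_\alpha$ is continuous under $\eta$-a.e. convergence of $u$. So the $u_j$ can be taken continuous whenever Borel control functions are a.e. limits of continuous ones, for instance when $U$ is a convex subset of a Euclidean space. Some such restriction is needed, since for connected $E$ and finite $U$ every continuous control function is constant.

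## 4. CONTROL AFTER THE LEARNING PERIOD

Put $\ell_\alpha=\log p_\alpha$, and let $\nabla$ denote differentiation in the parameter. From now on the following condition is also assumed.

**(B1)** The set $A\subset\mathbb R^d$ is compact and convex with nonempty interior. The derivatives of $\ell_\alpha(x,v,y)$ in $\alpha$ of orders $1,2,3$ exist and are jointly continuous. Their norms are at most $F(y)$, where $F\ge1$ and $\int e^{aF^2}d\eta<\infty$ for some $a>0$.

**Remark.** Let $X_{n+1}=f(X_n,\alpha,v_n)+W_n$ with independent standard Gaussian vectors $W_n$. Suppose that $f$ and its first three derivatives in $\alpha$ are bounded and continuous. Then (A1) and the conditions on $\ell$ hold, with $\eta=N(0,2\,\mathrm{Id})$ and $F(y)=C(1+|y|)$.

Let $\mathcal L_n(\alpha)=\sum_{i<n}\ell_\alpha(X_i,v_i,X_{i+1})$. Since $|p_\alpha/p_\beta-1|\le|\alpha-\beta|Fe^{|\alpha-\beta|F}$, it follows that $\int p_\alpha^2/p_\beta\,d\eta\le1+C|\alpha-\beta|^2$. Thus, for every control,
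$$\mathbb E^\beta e^{2(\mathcal L_n(\alpha)-\mathcal L_n(\beta))}\le e^{Cn|\alpha-\beta|^2}.\tag{6}$$
The Paley–Zygmund inequality, applied to the likelihood ratio, then gives
$$\int\min\big(e^{\mathcal L_T(\alpha)},e^{\mathcal L_T(\beta)}\big)\,d\eta^{\otimes T}\ge1/C\qquad\text{if }|\alpha-\beta|\le2T^{-1/2}.\tag{7}$$

Let $\mathcal P(A)$ be the set of probability measures on $A$. For $\rho\in\mathcal P(A)$, with mean $\bar\rho$ and covariance matrix $\Sigma_\rho$, define
$$k_\rho=\exp\Big(\gamma c+\int\ell_\alpha\,\rho(d\alpha)\Big),\qquad\Delta(\rho)=\Lambda(k_\rho)-\int\lambda_\alpha\,\rho(d\alpha).$$
The function $\underline p=\min_\alpha p_\alpha$ is continuous and positive, and $\underline p\ge p_\beta e^{-F\operatorname{diam}A}$ for any $\beta$. By Jensen's inequality,
$$\int\underline p(x,v,y)\,\eta(dy)\ge\theta:=\exp\Big(-\|p\|\operatorname{diam}A\int F\,d\eta\Big)>0.$$
So the family $\{k_\rho\}$ is regular. The symbols $b,W,L$ now refer to this family.

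Conditional expectations are computed from the densities, so $e_n(\alpha)$ is defined for every history up to time $T$.

**LEMMA 1.** *For every control, every history up to time $T$, every $\rho\in\mathcal P(A)$ and $n\ge T$,*
$$\int e_n(\alpha)\,\rho(d\alpha)\ge\Delta(\rho)-C(T+1)/n.\tag{8}$$
*Moreover, $R_T\ge0$ and*
$$R_T\ge\Delta(\rho)^+\,\inf_V\int\min_{\alpha\in\operatorname{supp}\rho}e^{\mathcal L_T(\alpha)}\,d\eta^{\otimes T}.\tag{9}$$

**Proof.** Discard the first $T$ costs, which are nonnegative, and let $V'$ be the continuation of the control. Hölder's inequality, in the form $\log\int\exp(\int\log G_\alpha\,d\rho)\le\int(\log\int G_\alpha)\,d\rho$, and (5) give
$$\int\log Z^{V'}_{n-T}(k_\alpha)\,\rho(d\alpha)\ge\log Z^{V'}_{n-T}(k_\rho)\ge(n-T)\Lambda(k_\rho)-L.$$
This proves (8). For a point mass it says that $e_n(\alpha)+C(T+1)/n\ge0$.

Since $e_n$ is bounded, Fatou's lemma gives
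$$\sup_\alpha\limsup_n\mathbb E^\alpha e_n(\alpha)\ge\limsup_n\int\mathbb E^\alpha e_n(\alpha)\,\rho(d\alpha).$$
Add $C(T+1)/n$ to $e_n$, bound the likelihood from below by its minimum over $\operatorname{supp}\rho$, and apply (8). This gives (9). ∎

For a kernel as in Proposition 1(i), let $\nu[g,k,u]$ be the stationary law of $(X_0,u(X_0),X_1)$ under $q[g,k,u]$. Its last marginal has density at most $e^Lb^2$.

**LEMMA 2.** *For $k,k'$ in the family $\{k_\rho\}$,*
$$\Lambda(k')-\Lambda(k)\le\nu[w_{k'},k',u_k]\big(\log(k'/k)\big).\tag{10}$$
*Consequently $\lambda$ is Lipschitz and*
$$\Big|\Delta(\rho)-\Big(\lambda_{\bar\rho}-\int\lambda\,d\rho\Big)\Big|\le C\operatorname{tr}\Sigma_\rho.\tag{11}$$

**Proof.** The Bellman equations give
$$\Lambda(k')-\Lambda(k)+w_{k'}-w_k\le\Psi^{u_k}_{k'}w_{k'}-\Psi^{u_k}_kw_k.$$
Apply (4) and integrate with respect to the invariant measure of $q[w_{k'},k',u_k]$. The terms containing $w$ cancel, which proves (10). The remaining claims follow from (10), used in both directions, and the bounds
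$$|\log(k_\alpha/k_\beta)|\le F|\alpha-\beta|,\qquad|\log(k_\rho/k_{\bar\rho})|\le\tfrac12F\operatorname{tr}\Sigma_\rho.\qquad∎$$

The next construction is used in all the remaining upper bounds.

**PROPOSITION 2.** *Let $B\subset A$ be nonempty and compact, and let $f$ be a continuous function on $B$ such that*
$$\int f\,d\rho\ge\Delta(\rho)\qquad\text{for all }\rho\in\mathcal P(B).\tag{12}$$
*There is a control, depending on $f$ in a Borel way, for which $\limsup_nn^{-1}\log\mathbb E^\alpha e^{S_n}\le\lambda_\alpha+f(\alpha)$ for all $\alpha\in B$ and all initial states.*

**Proof.** Fix $\mu\in\mathcal P(B)$ with full support. Divide time into consecutive blocks, the $j$th having length $j$. Put
$$C_f=\operatorname{diam}A+\|\lambda+f\|_{\rm sp},\qquad\zeta_j=4aC_f^{-2}j^{-3/2},$$
$$h_j(\alpha)=\sum_{i\in\text{block }j}\big(\ell_\alpha(X_i,v_i,X_{i+1})-\lambda_\alpha-f(\alpha)\big),\qquad H_j=h_1+\dots+h_j,\quad H_0=0.$$
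In block $j$ use the control function $u_{k_{\rho_j}}$, where $\rho_j(d\alpha)$ is proportional to $e^{\zeta_jH_{j-1}(\alpha)}\mu(d\alpha)$. By Proposition 1(iii), the expression minimized by $u_{k_\rho}(x)$ is continuous in $(\rho,x,v)$. The minimizer can therefore be chosen jointly Borel in $(\rho,x)$.

Write $F_i=F(X_{i+1})$. As a function on $B$, $h_j$ satisfies $\|h_j\|_{\rm sp}^2\le C_f^2\,j\sum_{i\in\text{block }j}F_i^2$. Hoeffding's lemma gives
$$\zeta_j^{-1}\log\int e^{\zeta_jh_j}d\rho_j\le\int h_j\,d\rho_j+\frac a2j^{-1/2}\sum_{i\in\text{block }j}F_i^2.$$
The function $s\mapsto s^{-1}\log\int e^{sH_{j-1}}d\mu$ is nondecreasing on $(0,\infty)$, and $\zeta_j$ decreases. Summation therefore yields
$$\zeta_J^{-1}\log\int e^{\zeta_JH_J}d\mu\le\sum_{j\le J}\Big(\int h_j\,d\rho_j+\frac a2j^{-1/2}\sum_{i\in\text{block }j}F_i^2\Big).\tag{13}$$

Fix $\alpha\in B$ and $0<\delta<a/2$, and let $n=J(J+1)/2$. On some neighborhood $O$ of $\alpha$ in $B$, independent of the path, the $i$th summand of $h_j$ differs from its value at $\alpha$ by at most $\delta F_i^2$. The left side of (13) is therefore at least
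$$H_J(\alpha)-\delta\sum_{i<n}F_i^2+\zeta_J^{-1}\log\mu(O).$$

For $i$ in block $j$ let $k=k_{\rho_j}$ and $q_i=q[w_k,k,u_k](X_i,X_{i+1})$. By (3),
$$\log k(X_i,v_i,X_{i+1})=\log q_i+\Lambda(k)+w_k(X_i)-w_k(X_{i+1}).$$
Summing over the block and using (12),
$$\sum_{i\in\text{block }j}\gamma c(X_i,v_i)+\int h_j\,d\rho_j\le\sum_{i\in\text{block }j}\log q_i+L.$$
Combining these estimates gives, on every path,
$$S_n+\mathcal L_n(\alpha)\le n\big(\lambda_\alpha+f(\alpha)\big)+\sum_{i<n}\big(\log q_i+a_iF_i^2\big)+JL-\zeta_J^{-1}\log\mu(O),\tag{14}$$
where $a_i=\delta+\frac a2j^{-1/2}\le a$ for $i$ in block $j$.

Given the past, $q_i$ is a probability density in $X_{i+1}$ bounded by $e^Lb^2$. Jensen's inequality gives
$$\int q_ie^{a_iF^2}d\eta\le\Big(e^Lb^2\int e^{aF^2}d\eta\Big)^{a_i/a}\le e^{Ca_i}.$$
Exponentiate (14) and integrate with respect to $\eta^{\otimes n}$, starting from the last variable. The result is
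$$\log\mathbb E^\alpha e^{S_n}\le n\big(\lambda_\alpha+f(\alpha)+C\delta\big)+O(J^{3/2}).$$
An incomplete block adds only $O(J)$. Since $J^{3/2}=o(n)$ and $\delta$ is arbitrary, the proof is complete. ∎

Suppose that at time $T$ a set $B$ from a finite list and a function $f$ satisfying (12) are selected as Borel functions of the history, and the control of Proposition 2 is started. Since $e_n\le\gamma\|c\|$, Fatou's lemma gives
$$\limsup_n\mathbb E^\alpha e_n(\alpha)\le\mathbb E^\alpha[f(\alpha);\,\alpha\in B]+\gamma\|c\|\,\mathbb P^\alpha(\alpha\notin B).\tag{15}$$

## 5. THE ORDER OF THE EXCESS COST

The identifiability condition used in the rest of the paper is the following.

**(B2)** There are $z_1,\dots,z_K\in U$ and $c_0>0$ such that, for all $\alpha,\beta\in A$,
$$\max_j\iint|p_\alpha-p_\beta|(x,z_j,y)\,\eta(dx)\eta(dy)\ge c_0|\alpha-\beta|.$$

Since $p\le b$, every transition probability gives $W$ mass at least $1/2$. Thus every two-step transition density, whatever parameters and controls are used in the two steps, is bounded below by
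$$\sigma(y)=\tfrac12\min_{x\in W,\,v\in U}\underline p(x,v,y)>0.$$

**LEMMA 3.** *Assume* (A1), (B1) *and* (B2). *Let the control run cyclically through $z_1,\dots,z_K$, using each value three times in succession. Let $\tilde\alpha_n$ maximize $\mathcal L_n$ over a maximal $n^{-1/2}$-separated set $A_n\subset A$. Then, for all $\alpha\in A$, $n\ge1$ and $t>0$,*
$$\mathbb P^\alpha(|\tilde\alpha_n-\alpha|>t)\le Ce^{-nt^2/C},\qquad\mathbb E^\alpha|\tilde\alpha_n-\alpha|^2\le C/n.\tag{16}$$

**Proof.** For $\beta,\beta'\in A$ put $H(x,v)=1-\int\sqrt{p_\beta p_{\beta'}}\,d\eta$. Then
$$\tfrac18\Big(\int|p_\beta-p_{\beta'}|\,d\eta\Big)^2\le H\le C|\beta-\beta'|^2.$$
By (B2), $\int H(x,z_j)\eta(dx)\ge c_0^2|\beta-\beta'|^2/8$ for some $j$. Choose $s>0$ with $C\eta(\sigma<s)\le c_0^2/16$. Then
$$\int\sigma(x)H(x,z_j)\,\eta(dx)\ge sc_0^2|\beta-\beta'|^2/16.$$

Consider three steps of the kernel $\sqrt{p_\beta p_{\beta'}}$ with control $z_j$, and bound the first two by $(p_\beta+p_{\beta'})/2$. Their total mass is at most $1-\int\sigma H(\cdot,z_j)\,d\eta$. All other steps have mass at most one. Since $A$ is bounded,
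$$\mathbb P^\beta\big(\mathcal L_n(\beta')\ge\mathcal L_n(\beta)\big)\le\mathbb E^\beta e^{(\mathcal L_n(\beta')-\mathcal L_n(\beta))/2}\le Ce^{-n|\beta-\beta'|^2/C}.$$
A ball of radius $rn^{-1/2}$ contains at most $C(1+r)^d$ points of $A_n$. Summing over $\beta'\in A_n$ proves the tail bound when the true parameter is a point $\beta\in A_n$.

For general $\alpha$ take $\beta\in A_n$ with $|\alpha-\beta|\le n^{-1/2}$. By (6) and the Cauchy–Schwarz inequality, $\mathbb P^\alpha(G)\le C\,\mathbb P^\beta(G)^{1/2}$ for all $G\in\mathcal F_n$. This gives the first bound in (16), and the second follows by integration. ∎

Define the modulus of concavity of the optimal cost by
$$\omega(t)=\max\Big\{\lambda_\alpha-\tfrac12(\lambda_{\alpha+h}+\lambda_{\alpha-h}):\ \alpha\pm h\in A,\ |h|\le t\Big\}\ge0.$$

**THEOREM 2.** *If* (A1), (B1) *and* (B2) *hold, then for all $T\ge1$*
$$C^{-1}\omega(T^{-1/2})-C/T\le R_T\le C\,\omega(T^{-1/2})+C/T.$$
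*In particular $R_T=O(T^{-1/2})$. This order is exact if the derivative of $\lambda$ along some segment of $A$ has a downward jump at an inner point of the segment.*

**Proof.** Put $\delta=T^{-1/2}$ and $\omega=\omega(\delta)$. Let $\rho$ be uniform on two points $\alpha\pm h$ that attain $\omega$. By (11), $\Delta(\rho)\ge\omega-C/T$. The lower bound now follows from (7) and (9).

A second difference with step $h$ is a positive combination of second differences with step $h/k$, with weights $k-|i|$ for $|i|<k$. These weights sum to $k^2$. Taking $k=\lceil|h|/\delta\rceil$ shows that, whenever $\alpha\pm h\in A$,
$$\lambda_\alpha-\tfrac12(\lambda_{\alpha+h}+\lambda_{\alpha-h})\le2\omega(1+T|h|^2).$$
Thus $g(\alpha)=\lambda_\alpha+2\omega T|\alpha|^2$ is midpoint convex on $A$ up to an error $2\omega$.

The next step is the usual stability argument for approximately convex functions (cf. [13]). On a segment parametrized by $[0,1]$, let $\varphi$ be $g$ minus its chord. By symmetry, suppose that $\varphi$ is largest at some $t\le1/2$. Then $\varphi(t)\le\varphi(2t)/2+2\omega$, so $\max\varphi\le4\omega$. By induction, Jensen's inequality for $g$ and $j+1$ points holds with error $4j\omega$. By Carathéodory's theorem, $(\bar\rho,\int g\,d\rho)$ is a convex combination of $d+2$ points of the graph of $g$. Hence $g(\bar\rho)-\int g\,d\rho\le4(d+1)\omega$, and (11) gives
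$$\Delta(\rho)\le4(d+1)\omega+(2\omega T+C)\operatorname{tr}\Sigma_\rho.$$

Use the control of Lemma 3 until time $T$. The function
$$f(\alpha)=4(d+1)\omega+(2\omega T+C)|\alpha-\tilde\alpha_T|^2$$
satisfies (12) with $B=A$, so (15) and (16) give the upper bound. Finally, $\omega(t)\le Ct$ because $\lambda$ is Lipschitz, and a downward jump of the derivative gives $\omega(t)\ge t/C$ for small $t$. ∎

## 6. THE SHARP CONSTANT

In this section (A1), (B1), (B2) and the following condition are assumed.

**(B3)** The function $\alpha\mapsto\lambda_\alpha$ is twice continuously differentiable on $A$. For every $\alpha$, the minimizer $u_\alpha(x)$ in the Bellman equation is unique for $\eta$-almost all $x$.

Let $A(\beta,r)=\{\alpha\in A:|\alpha-\beta|\le r\}$ and $\nu_\beta=\nu[w_\beta,k_\beta,u_\beta]$. The curvature matrix is
$$M_\beta=\nu_\beta(\nabla^2\ell_\beta)-\nabla^2\lambda_\beta.$$

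**LEMMA 4.** *For $\beta\in A$ and $\kappa>0$ there is an $r>0$ such that*
$$\big|\Delta(\rho)-\tfrac12\operatorname{tr}(M_\beta\Sigma_\rho)\big|\le\tfrac\kappa2\operatorname{tr}\Sigma_\rho\qquad\text{for all }\rho\in\mathcal P(A(\beta,r)).$$

**Proof.** The claim is trivial for point masses. Let the supports of $\rho_j$ shrink to $\beta$, let $t_j=\operatorname{tr}\Sigma_{\rho_j}>0$, and suppose that $\Sigma_{\rho_j}/t_j\to\Sigma$. By compactness it suffices to show that $\Delta(\rho_j)/t_j\to\frac12\operatorname{tr}(M_\beta\Sigma)$.

Put $k_j=k_{\bar\rho_j}$, $k_j'=k_{\rho_j}$ and $\varphi=\frac12\operatorname{tr}(\Sigma\nabla^2\ell_\beta)$. Taylor's formula gives
$$t_j^{-1}\Big(\int\lambda\,d\rho_j-\lambda_{\bar\rho_j}\Big)\to\tfrac12\operatorname{tr}(\Sigma\nabla^2\lambda_\beta),\qquad\big|t_j^{-1}\log(k_j'/k_j)-\varphi\big|\le o(1)F.$$
By (10), used in both directions,
$$\nu[w_{k_j},k_j,u_{k_j'}](\varphi)-o(1)\le\frac{\Lambda(k_j')-\Lambda(k_j)}{t_j}\le\nu[w_{k_j'},k_j',u_{k_j}](\varphi)+o(1).$$
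It remains to show that both bounds tend to $\nu_\beta(\varphi)$.

Both $k_j$ and $k_j'$ converge to $k_\beta$, so both Bellman functions converge boundedly to $w_\beta$. For each $x$ the expressions being minimized converge uniformly in $v$. By (B3), both minimizers converge to $u_\beta$ almost everywhere. The transition densities (3) of the two chains therefore converge boundedly and $\eta\otimes\eta$-a.e. to $q[w_\beta,k_\beta,u_\beta]$.

It follows that, for each $n$, the $n$-step laws started from $\eta$ converge in variation. By Proposition 1(i), these laws are within $2(1-\vartheta)^{\lfloor n/2\rfloor}$ of the invariant measures, uniformly in $j$. So the invariant measures converge in variation too. Since $\varphi$ is continuous and $|\varphi|\le CF$, dominated convergence completes the proof. ∎

The information in one transition is
$$i_\beta(x,v)=\int\nabla\ell_\beta\nabla\ell_\beta^{\top}\,p_\beta\,d\eta=-\int\nabla^2\ell_\beta\,p_\beta\,d\eta.$$
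Let $I^u_\beta$ be the mean of $i_\beta(x,u(x))$ under the invariant measure of $P^{\beta u(x)}(x,\cdot)$. Let $\mathcal I_\beta$ be the closed convex hull of all the matrices $I_\beta^u$. It is compact.

The set $\mathcal I_\beta$ contains a positive definite matrix. Indeed, (B2) gives $\max_j\iint|h\cdot\nabla p_\beta|(x,z_j,y)\,d\eta\,d\eta\ge c_0|h|$, first for interior $\beta$ and then for all $\beta$ by continuity. The invariant densities are at least $\sigma>0$. Hence the average of the matrices $I_\beta^{z_j}$ is positive definite.

For symmetric $M$ and positive definite $I$ put
$$\Phi(M,I)=\min\{\operatorname{tr}(QI^{-1}):\ Q\ge0,\ Q\ge M\}.\tag{17}$$
This is the sum of the positive eigenvalues of $I^{-1/2}MI^{-1/2}$. To see this, reduce to $I=\mathrm{Id}$. Compression to the positive eigenspace of $M$ gives $\operatorname{tr}Q\ge\operatorname{tr}M^+$, and $Q=M^+$ is admissible. By (17), $\Phi$ is nonincreasing and homogeneous of degree $-1$ in $I$. Define
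$$\Gamma=\frac12\,\sup_{\beta\in A}\ \inf_{I\in\mathcal I_\beta,\ I>0}\Phi(M_\beta,I).\tag{18}$$

In the next lemma, matrices carry the Euclidean norm.

**LEMMA 5.** *Fix $\beta\in A$ and put $\hat I_n=-\nabla^2\mathcal L_n(\beta)/n$. The following bounds hold for all $\alpha\in A$, $n\ge1$ and all initial states.*

(i) *Under a control function $u$, $\ (\mathbb E^\alpha\|\hat I_n-I^u_\beta\|^2)^{1/2}\le C(|\alpha-\beta|+n^{-1/2})$.*

(ii) *For $\delta>0$ there is a $C_\delta$ such that, under every control, $\ \mathbb E^\alpha\operatorname{dist}(\hat I_n,\mathcal I_\beta)\le\delta+C_\delta(|\alpha-\beta|+n^{-1/2})$.*

**Proof.** Let $G$ be a symmetric matrix. All two-step densities dominate $\sigma$, so the contraction argument for $D_n$ in Proposition 1 applies to the additive Bellman operator. It gives a bounded function $g$ and a constant $s_G$ with
$$\max_v\Big[\operatorname{tr}\big(G\,i_\beta(x,v)\big)+\int g\,p_\beta\,d\eta\Big]=g(x)+s_G.$$
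Integration against the invariant measure of a maximizer $u$ shows that $s_G=\operatorname{tr}(GI^u_\beta)\le\max_{I\in\mathcal I_\beta}\operatorname{tr}(GI)$.

Consider the variables
$$-\operatorname{tr}\big(G\nabla^2\ell_\beta(X_i,v_i,X_{i+1})\big)+g(X_{i+1})-g(X_i)-s_G.$$
Their conditional means under $\mathbb P^\beta$ are nonpositive. Under $\mathbb P^\alpha$ these means change by at most $C_G|\alpha-\beta|$, because $|p_\alpha-p_\beta|\le\|p\|F|\alpha-\beta|$. The conditional second moments are bounded. Orthogonality of martingale differences gives
$$\big\|(\operatorname{tr}(G\hat I_n)-s_G)^+\big\|_{L^2(\mathbb P^\alpha)}\le C_G(|\alpha-\beta|+n^{-1/2}).$$
For a fixed $u$ the same argument, without the maximum, applies to $G$ and $-G$ and proves (i). For (ii) use
$$\operatorname{dist}(\hat I_n,\mathcal I_\beta)=\max_{\|G\|\le1}\Big[\operatorname{tr}(G\hat I_n)-\max_{I\in\mathcal I_\beta}\operatorname{tr}(GI)\Big].$$
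Since $\mathbb E^\alpha\|\hat I_n\|\le C$, replacing the unit ball by a sufficiently fine finite net changes the expectation by at most $\delta$. ∎

**PROPOSITION 3.** *Under* (A1) *and* (B1)–(B3), *$\liminf_{T\to\infty}TR_T\ge\Gamma$, and $\Gamma<\infty$.*

**Proof.** Fix $\beta\in A$ and $\kappa\in(0,1)$, and put $M'=M_\beta-\kappa\,\mathrm{Id}$. For small $r$, Lemma 4 gives $\Delta(\rho)\ge\frac12\operatorname{tr}(M'\Sigma_\rho)$ on $\mathcal P(A(\beta,r))$. Choose a ball in $A(\beta,r)$, with center $\beta'$ and radius $r'>0$. Let the prior $\mu$ have density proportional to $((r'^2-|\alpha-\beta'|^2)^+)^3$.

Fix a control and a history up to time $T$. The posterior has a compactly supported $C^2$ density $\rho$ proportional to $\mu e^{\mathcal L_T}$. Its information matrix
$$J=\int\nabla\log\rho\,(\nabla\log\rho)^\top d\rho=-\int\nabla^2\log\rho\,d\rho$$
is positive definite. Choose a basis $h_1,\dots,h_d$ with $h_i^\top Jh_j=\delta_{ij}$ and $h_i^\top M'h_j=m_i\delta_{ij}$, ordered so that exactly $m_1,\dots,m_s$ are positive. Then $\Phi(M',J)=m_1+\dots+m_s$.

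Write $\alpha=\sum t_ih_i$ and disintegrate $\rho$ with respect to $(t_{s+1},\dots,t_d)$. Let $\bar t_i$ be the conditional mean of $t_i$. Applying (8) to each conditional law and averaging gives
$$\int e_n\,d\rho\ge\frac12\sum_{i\le s}m_i\int(t_i-\bar t_i)^2d\rho-C(T+1)/n.$$
For $i\le s$, integration by parts along $h_i$ gives $\int(t_i-\bar t_i)\,h_i\cdot\nabla\log\rho\,d\rho=-1$. By the Cauchy–Schwarz inequality, each integral in the sum is at least one. Average over the history and use Fatou's lemma, as in Lemma 1, to obtain
$$\sup_\alpha\limsup_n\mathbb E^\alpha e_n(\alpha)\ge\tfrac12\,\mathbb E\,\Phi(M',J).\tag{19}$$
Here $\mathbb E$ refers to the joint law of the parameter, drawn from $\mu$, and the history.

Now $J=-\mathbb E[\nabla^2\mathcal L_T(\alpha)+\nabla^2\log\mu(\alpha)\mid\mathcal F_T]$ and $\int\|\nabla^2\log\mu\|\,d\mu<\infty$. The bound on third derivatives gives
$$\mathbb E\|J/T-\hat I_T\|\le Cr+C_\mu/T.$$
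Apply Lemma 5(ii) with $\delta=\kappa^2/2$. Taking first $r$ small and then $T$ large gives $\mathbb E\operatorname{dist}(J/T,\mathcal I_\beta)\le\kappa^2$ for all controls. So, with probability at least $1-\kappa$, there is an $I\in\mathcal I_\beta$ with $J\le T(I+\kappa\,\mathrm{Id})$. By (19),
$$\liminf_{T\to\infty}TR_T\ge\frac{1-\kappa}2\inf_{I\in\mathcal I_\beta}\Phi(M_\beta-\kappa\,\mathrm{Id},\,I+\kappa\,\mathrm{Id}).$$

Fix a positive definite $I_0\in\mathcal I_\beta$ and $t\in(0,1)$. For $I\in\mathcal I_\beta$, the matrix $I_t=(1-t)I+tI_0$ lies in $\mathcal I_\beta$ and dominates $tI_0$. If $\kappa\,\mathrm{Id}\le tI_0$, then $I+\kappa\,\mathrm{Id}\le I_t/(1-t)$, and (17) gives
$$\Phi(M_\beta-\kappa\,\mathrm{Id},I+\kappa\,\mathrm{Id})\ge(1-t)\big[\Phi(M_\beta,I_t)-\kappa\operatorname{tr}\big((tI_0)^{-1}\big)\big].$$
Let $\kappa\to0$, then $t\to0$, and take the supremum over $\beta$. This proves the inequality. Finally, (B3) implies $\omega(t)\le Ct^2$, so $TR_T$ is bounded by Theorem 2. ∎

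A procedure that attains this bound is described next. Fix $\kappa\in(0,1)$. For each $\beta\in A$ choose a positive definite finite convex combination $I_\beta=\sum_ja_jI^{u_j}_\beta$ and a matrix $Q_\beta\ge0$ such that
$$Q_\beta-M_\beta>0,\qquad\operatorname{tr}(Q_\beta I_\beta^{-1})\le2\Gamma+\kappa.$$
This is possible by (17) and (18). By Lemma 4, for all small $r_\beta>0$,
$$\Delta(\rho)\le\tfrac12\operatorname{tr}(Q_\beta\Sigma_\rho)\qquad\text{on }\mathcal P(A(\beta,r_\beta)).\tag{20}$$
Take $r_\beta$ so small that also $C_\beta r_\beta\le\kappa/2$, where $C_\beta$ is the constant in (22) below, which does not depend on $r_\beta$. Choose finitely many points $\beta$ whose open balls of radii $r_\beta/2$ cover $A$. Write $|h|_Q^2=h^\top Qh$.

1. Use the control of Lemma 3 for $\lceil\kappa T\rceil$ steps and compute the estimate $\tilde\alpha$. Select one of the chosen points $\beta$ with $|\tilde\alpha-\beta|<r_\beta/2$, and put $B=A(\beta,r_\beta)$.
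2. In the remaining $n=T-\lceil\kappa T\rceil$ steps, use each $u_j$ occurring in $I_\beta$ for $a_jn+O(1)$ consecutive steps. Let $\mathcal L$ be the log likelihood of these $n$ steps, and put $\xi=\tilde\alpha+(nI_\beta)^{-1}\nabla\mathcal L(\tilde\alpha)$.
3. From time $T$ on, use the control of Proposition 2 for $B$ and $f(\alpha)=\frac12|\alpha-\xi|^2_{Q_\beta}$.

Step 3 is feasible because $\int f\,d\rho\ge\frac12\operatorname{tr}(Q_\beta\Sigma_\rho)$, so that (20) implies (12).

**THEOREM 3.** *Assume* (A1) *and* (B1)–(B3).

(a) *With $\Gamma$ given by* (18),
$$\lim_{T\to\infty}TR_T=\Gamma.$$
*The constant $\Gamma$ is positive if and only if some $M_\beta$ has a positive eigenvalue. In that case $T(\varepsilon)\sim\Gamma/\varepsilon$ as $\varepsilon\to0$.*

(b) *Suppose that $M_\beta$ is negative definite for every $\beta\in A$. For each $T\ge1$ there is a control such that, for every $\alpha$, the conditional cost is exactly optimal, that is $e_n(\alpha)\to0$, with $\mathbb P^\alpha$-probability at least $1-Ce^{-T/C}$. If $\Delta\le0$ on $\mathcal P(A)$, then $R_T=0$ for all $T\ge0$. Otherwise*
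$$C^{-1}e^{-CT}\le R_T\le Ce^{-T/C},$$
*and $T(\varepsilon)$ is of exact order $\log(1/\varepsilon)$.*

**Proof.** (a) Use steps 1–3. By (16), for fixed $\kappa$ the probability $\mathbb P^\alpha(\alpha\notin B)$ is exponentially small in $T$, uniformly in $\alpha$.

Condition on the observations of step 1 and suppose that $\alpha\in B$. Taylor's formula gives
$$\xi-\alpha=(nI_\beta)^{-1}\nabla\mathcal L(\alpha)+I_\beta^{-1}(I_\beta-\bar I)(\tilde\alpha-\alpha),\tag{21}$$
where $\bar I$ is the average of $-\nabla^2\mathcal L/n$ over the segment from $\alpha$ to $\tilde\alpha$. Apply Lemma 5(i) to each part of step 2 and use the bound on third derivatives. This shows that
$$\sup_{\alpha'\in B}\big\|-\nabla^2\mathcal L(\alpha')/n-I_\beta\big\|$$
has conditional $L^2$ norm $O(r_\beta+n^{-1/2})$, with a constant independent of $r_\beta$.

The score $\nabla\mathcal L(\alpha)$ is a sum of martingale differences, and its conditional covariance is the conditional mean of $-\nabla^2\mathcal L(\alpha)$. Hence (21) and Minkowski's inequality give, for the conditional expectation $\mathbb E'$,
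$$\big(\mathbb E'|\xi-\alpha|^2_{Q_\beta}\big)^{1/2}\le\Big(\frac{\operatorname{tr}(Q_\beta I_\beta^{-1})+C_\beta(r_\beta+n^{-1/2})}{n}\Big)^{1/2}+C_\beta(r_\beta+n^{-1/2})\,|\tilde\alpha-\alpha|.\tag{22}$$
Only finitely many $\beta$ occur. For large $T$ the right side is therefore at most $((2\Gamma+2\kappa)/n)^{1/2}+\kappa|\tilde\alpha-\alpha|$. By (16), $\mathbb E^\alpha|\tilde\alpha-\alpha|^2\le C/(\kappa T)$, with $C$ independent of $\kappa$. Thus (15) yields
$$\limsup_{T\to\infty}TR_T\le\frac12\bigg(\Big(\frac{2\Gamma+2\kappa}{1-\kappa}\Big)^{1/2}+(C\kappa)^{1/2}\bigg)^2.$$
Let $\kappa\to0$ and apply Proposition 3. The criterion for $\Gamma>0$ follows from (18), because each $\mathcal I_\beta$ is bounded.

(b) By Lemma 4, (20) holds with $Q_\beta=0$. Use all $T$ steps for step 1, omit step 2, and take $f=0$ in step 3. On the event $\{\alpha\in B\}$, Proposition 2 and (8) give $e_n(\alpha)\to0$. The complementary event has probability at most $Ce^{-T/C}$ by (16), and (15) gives the upper bound on $R_T$.

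If $\Delta\le0$, then Proposition 2 applies with $B=A$ and $f=0$, so $R_T=0$. If $\Delta(\rho)>0$ for some $\rho$, then (9) and $\int\underline p\,d\eta\ge\theta$ give $R_T\ge\Delta(\rho)\theta^T$. ∎

**Remark.** The exact exponential rate in (b) is not identified. If all $M_\beta$ are negative semidefinite and some are singular, Theorem 3 gives only $R_T=o(1/T)$.

## 7. AN EXAMPLE

Let $E=U=\mathbb R/2\pi\mathbb Z$, let $\eta$ be uniform, and let $A=[-\pi/2,\pi/2]$. Put $g(t)=\log\int e^{t\cos y}\eta(dy)$, an even and strictly convex function. For $\tau>0$ let
$$p_\alpha(x,v,y)=\exp\big(\tau\cos(y-\alpha+v)-g(\tau)\big),\qquad c(x,v)=1-\cos x.$$
The control is to cancel an unknown phase $\alpha$ in the presence of von Mises noise. Conditions (A1) and (B1) are clear. Condition (B2) holds with any single value $z_1$, since $\int e^{iy}p_\alpha\,d\eta=g'(\tau)e^{i(\alpha-v)}$.

Let $z=\int e^{i\alpha}\rho(d\alpha)$. All iterates $\Psi_{k_\rho}^n0$, $n\ge1$, equal $w(x)=-\gamma\cos x$ up to constants, and
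$$\log\int e^{w}k_\rho\,d\eta=w(x)+\gamma-g(\tau)+g\big(|\tau ze^{-iv}-\gamma|\big).\tag{23}$$
Hence $\lambda_\alpha=\gamma-g(\tau)+g(\tau-\gamma)$ is constant and the unique minimizer is $u_\alpha\equiv\alpha$. So (B3) holds, and
$$\Delta(\rho)=g(\tau|z|-\gamma)-g(\tau-\gamma).$$
Under $\nu_\alpha$ the next state has density proportional to $e^{(\tau-\gamma)\cos y}$. Therefore $M_\alpha=\tau g'(\gamma-\tau)$, while $i_\alpha\equiv\tau g'(\tau)$. As $\rho$ varies, $|z|$ fills $[0,1]$, so $\Delta\le0$ exactly when $\gamma\le\tau/2$. Theorem 3 gives three regimes.

| Risk factor | Learning time as $\varepsilon\to0$ |
|---|---|
| $\gamma\le\tau/2$ | $T(\varepsilon)=0$ |
| $\tau/2<\gamma<\tau$ | $T(\varepsilon)$ is of exact order $\log(1/\varepsilon)$ |
| $\gamma>\tau$ | $T(\varepsilon)\sim\dfrac{g'(\gamma-\tau)}{2g'(\tau)}\cdot\dfrac1\varepsilon$ |

If instead $U=\{-1,1\}$, then by (23) the derivative of $\lambda$ jumps downward at $\alpha=0$. By Theorem 2, $T(\varepsilon)$ is then of exact order $\varepsilon^{-2}$.

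The first two regimes are out of reach of procedures of the kind used in [8] and in Section 3.

**PROPOSITION 4.** *In this example, with $U=\mathbb R/2\pi\mathbb Z$ and any $\gamma,\tau>0$, every control that uses from time $T\ge1$ on one control function, selected from the first $T$ observations, satisfies*
$$\sup_\alpha\lim_{n\to\infty}\mathbb E^\alpha e_n(\alpha)\ge\frac1{CT}.$$

**Proof.** Put $D(s)=g(|\tau e^{is}-\gamma|)-g(\tau-\gamma)$. The function $t\mapsto g(\sqrt t)$ has a continuous positive derivative on $[0,\infty)$, and $|\tau e^{is}-\gamma|^2-(\tau-\gamma)^2=2\tau\gamma(1-\cos s)$. Hence $D(s)\ge(1-\cos s)/C$.

By (3) and (23), for any control function $u$,
$$k_\alpha(x,u(x),y)\,e^{w(y)-w(x)}=e^{\lambda_\alpha+D(\alpha-u(x))}\,q(x,y),$$
where $q=q[w,k_\alpha,u]\ge e^{-2(\tau+\gamma)}$. Jensen's inequality for the chain with transition density $q$ gives
$$\lambda^u_\alpha-\lambda_\alpha\ge C^{-1}\int\big(1-\cos(\alpha-u(x))\big)\,\eta(dx).$$
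Let $h=T^{-1/2}$. For every $v$,
$$2-\cos(h-v)-\cos(-h-v)\ge2(1-\cos h).$$
So, for every $u$, the nonnegative excess costs at $\alpha=h$ and $\alpha=-h$ add up to at least $1/(CT)$. Since $e_n(\alpha)$ converges boundedly to the excess cost of the selected function, (7) completes the proof. ∎
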